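\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inj}{inj}

\title{Decentralized Stochastic Riemannian Optimization\\ via a Single Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Uribe proved that the intrinsic decentralized stochastic gradient method has an ergodic optimality gap of order $\log T/\sqrt{T}$ for geodesically convex objectives on manifolds with bounded sectional curvature. Their proof first derives a decay rate for the disagreement between agents and then inserts it into a separate descent argument. We give a shorter proof that needs no estimate of the disagreement. A consensus step lowers the mean squared distance to any point by a fixed multiple of the Fr\'echet variance, and this decrease absorbs the error that disagreement causes in the next gradient step. The theorem follows from one telescoping sum. The proof uses only classical comparison geometry, keeps the original hypotheses and step sizes, and reduces the power of the inverse spectral gap in the bound from $5/2$ to $1$. The same one-step inequality also yields the $\mathcal{O}(1/t)$ consensus bound.
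\end{abstract}

\section{Introduction}
Let $\X$ be a geodesically convex subset of a Riemannian manifold $\mathcal{M}$. A network of $n$ agents seeks a solution $x_\ast$, assumed to exist, of
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Agent $i$ holds a point $x_i\in\X$, samples stochastic gradients of its own cost $f_i$, and exchanges points with its neighbors. For $\bx=(x_1,\dots,x_n)$ we write $f(\bx)=\frac1n\sum_i f_i(x_i)$, and we put $\bx_\ast=(x_\ast,\dots,x_\ast)$.

Intrinsic methods for \eqref{eq:problem} use no embedding of $\mathcal{M}$. Tron et al.~\cite{tron} studied a consensus step built from exponential and logarithmic maps, and Wang et al.~\cite{wang} combined it with stochastic gradient steps of constant size. Chen and Sun~\cite{chen} showed that this consensus step contracts the Fr\'echet variance on Hadamard manifolds, and Sahinoglu and Shahrampour~\cite{ss} allowed positive curvature. Taking that contraction as given, Nguyen and Uribe~\cite{nu} proved an $\mathcal{O}(1/t)$ consensus bound for diminishing step sizes. From it they deduced their main theorem, an $\mathcal{O}(\log T/\sqrt T)$ bound on the optimality gap.

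Later analyses also estimate the disagreement separately. Cai et al.~\cite{cai}, for strongly convex online problems, and Hu et al.~\cite{hu}, for a proximal method on Hadamard manifolds, bound it by a geometric convolution of past step sizes and add the result to an optimization error. Nguyen and Uribe~\cite{nu2} obtain rates without a logarithm for a different algorithm, in which agents compute exact weighted Fr\'echet means. They too establish a variance contraction and a disagreement bound. As outlined in \cite[Remark~5]{nu2}, their convex analysis uses that consensus does not increase the total squared distance to $x_\ast$.

Here we reprove the main theorem of \cite{nu} by keeping the amount by which this distance decreases. That amount is computed in the proof of \cite[Theorem~2]{nu}, but only its sign is used there. It dominates a multiple of the variance, so it cancels the disagreement error after one use of Young's inequality. The consensus theorem, its recursion, and the convolution sum then drop out of the proof. The consensus step is also analyzed only once, where previously it was analyzed at the mean in \cite{ss} and again at $x_\ast$ in \cite{nu}. The two geometric estimates that we combine come from \cite{ss,nu}, and we prove both in full. Potentials that include a consensus error are familiar in Euclidean distributed optimization, and Nedi\'c and Liu~\cite{nl} used the exact decrease of a quadratic potential under averaging to study Euclidean consensus. Our contribution is to show that this device replaces the two-stage Riemannian analysis.

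Section~\ref{sec:results} describes the algorithm and states the bounds, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:discussion} concludes.

\section{Algorithm and Results}\label{sec:results}
The method of \cite{nu} has a mixing matrix $W=[w_{ij}]$, gradient step sizes $\eta_t$, and a consensus step size $s$. With $\hat g_i^t$ a random estimate of $g_i^t:=\grad f_i(x_i^t)$, it iterates
\begin{subequations}\label{eq:alg}
\begin{align}
y_i^{t+1}&=\exp_{x_i^t}\bigl(-\eta_t\hat g_i^t\bigr),\label{eq:gradstep}\\
x_i^{t+1}&=\exp_{y_i^{t+1}}\Bigl(s\sum_{j=1}^n w_{ij}\log_{y_i^{t+1}}y_j^{t+1}\Bigr).\label{eq:consstep}
\end{align}
\end{subequations}
We recall the setting of \cite{nu}.

\begin{defn}[Geodesic convexity]
A differentiable function $F$ is g-convex on $\X$ when $\langle\grad F(x),\log_x z\rangle\le F(z)-F(x)$ for all $x,z\in\X$.
\end{defn}

\begin{defn}[Fr\'echet mean and variance]
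For $\bx\in\X^n$ and $z\in\X$, put
\[
\varphi_{\bx}(z):=\frac1n\sum_{i=1}^n d^2(x_i,z),\qquad
\Var(\bx):=\min_{z\in\X}\varphi_{\bx}(z).
\]
The Fr\'echet mean $\bar x$ is a measurably chosen minimizer, and $\bar\bx:=(\bar x,\dots,\bar x)$.
\end{defn}

Existence of the mean in $\X$ is part of the setting \cite[Remark~1]{nu}, and is immediate for compact $\X$. We do not use uniqueness.

\begin{assumption}[Network]\label{as:net}
$W$ is symmetric, nonnegative, and doubly stochastic, and its second largest singular value satisfies $\sigma_2(W)<1$.
\end{assumption}

The last condition holds for a connected network with positive self-weights, as assumed in \cite{nu}.

\begin{assumption}[Geometry]\label{as:geo}
We have $\operatorname{diam}\X\le D<\inf_{x\in\X}\inj_{\mathcal M}(x)$, and $\X$ contains the minimizing geodesic between any two of its points. Sectional curvatures on $\X$ lie in $[K_{\min},K_{\max}]$, and $\theta:=D\sqrt{\max\{K_{\max},0\}}<\pi/2$.
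\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
Every $f_i$ is $C^1$ with $\|\grad f_i\|\le\delta$ on $\X$, and hence $\delta$-Lipschitz there.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
Let $\F_t$ be generated by $\bx^1,\dots,\bx^t$. Almost surely, $\E[\hat g_i^t\mid\F_t]=g_i^t$, $\E[\|\hat g_i^t-g_i^t\|^2\mid\F_t]\le\sigma^2$, and $\|\hat g_i^t\|\le G$.
\end{assumption}

With $\alpha:=D\sqrt{\max\{-K_{\min},0\}}$, the geometric constants are
\[
C_1:=\alpha\coth\alpha,\quad C_2:=\theta\cot\theta,\quad \Lambda:=\theta/\sin\theta,
\]
each equal to $1$ when its argument is $0$. Thus $0<C_2\le1$ and $C_1,\Lambda\ge1$.

\begin{assumption}[Iterates]\label{as:run}
All agents start at the same point $x^1\in\X$. The step sizes are $s=C_2/(2C_1)$ and $\eta_t=\eta_0/\sqrt t$, where $\eta_0=\min\{1,D/G\}$. All points produced by \eqref{eq:alg} lie in $\X$.
\end{assumption}

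Our bounds involve the constants
\[
\kappa:=\frac{C_2^2(1-\sigma_2(W))}{2C_1\Lambda^2}\le\frac12,\qquad
Q:=C_1(\sigma^2+\delta^2)+\frac{\delta^2}{\kappa}.
\]
The bounds of \cite{nu} are written in terms of
\begin{gather*}
\xi:=\frac{C_2^3(1-\sigma_2(W))}{4C_1(1+C_4D^2)^2},\qquad C(\xi):=\frac{1+\xi^2}{\xi^4},\\
B:=(1-\xi)\bigl(2C_1(\sigma^2+\delta^2)+\delta^2/\xi\bigr),
\end{gather*}
where $C_4\ge0$ is a curvature constant from \cite{ss} whose value will not matter. In each theorem below, the first inequality is our bound, and the second recovers the theorem with the same number in \cite{nu}.

\begin{theorem}\label{thm:consensus}
Under Assumptions~\ref{as:net}--\ref{as:run}, for all $t\ge1$,
\[
\sum_{i=1}^n\E[d^2(x_i^t,\bar x^t)]\le\frac{14\,\eta_0^2\,nQ}{\kappa^2\,t}\le\frac{\eta_0^2\,C(\xi)\,nB}{t}.
\]
\end{theorem}

The main theorem concerns the optimality gap. Its proof does not use Theorem~\ref{thm:consensus}.

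\begin{theorem}\label{thm:gap}
Under Assumptions~\ref{as:net}--\ref{as:run}, if every $f_i$ is g-convex, then for all $T\ge1$,
\begin{align*}
&\frac{\sum_{t=1}^T\eta_t\,\E[f(\bar\bx^t)-f(\bx_\ast)]}{\sum_{t=1}^T\eta_t}\\
&\quad\le\frac{d^2(x^1,x_\ast)}{2\eta_0\sqrt T}+\frac{\eta_0Q}{2}\,\frac{1+\log T}{\sqrt T}\\
&\quad\le\frac{d^2(x^1,x_\ast)}{2\eta_0\sqrt T}\\
&\qquad+\eta_0\Bigl(\delta\sqrt{C(\xi)B}+C_1(\sigma^2+\delta^2)\Bigr)\frac{1+\log T}{\sqrt T}.
\end{align*}
If $x^1$ is random, $d^2(x^1,x_\ast)$ is replaced by its expectation.
\end{theorem}

\begin{rem}
As the spectral gap closes, $Q$ grows like $(1-\sigma_2(W))^{-1}$, whereas $\delta\sqrt{C(\xi)B}$ grows like $(1-\sigma_2(W))^{-5/2}$.
\end{rem}

\section{Convergence Analysis}\label{sec:analysis}
We use two classical comparison theorems; see \cite{karcher} or \cite[Ch.~11]{lee}. Let $a,p\in\X$. The geodesic from $a$ to $p$ lies in $\X$ and has length at most $D<\inj_{\mathcal M}(a)$. The function $\frac12d^2(a,\cdot)$ has gradient $-\log_pa$ at $p$, and by Hessian comparison the eigenvalues of its Hessian at $p$ lie in $[C_2,C_1]$. By Rauch comparison, the differential of $\log_a$ at $p$ has norm at most $\Lambda$. Integrating these bounds along the geodesic from $b$ to $c$ gives, for $a,b,c\in\X$,
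\begin{gather}
\begin{aligned}
C_2d^2(b,c)&\le d^2(c,a)-d^2(b,a)+2\langle\log_bc,\log_ba\rangle\\
&\le C_1d^2(b,c),
\end{aligned}\label{eq:cos}\\
\|\log_ab-\log_ac\|\le\Lambda\,d(b,c).\label{eq:rauch}
\end{gather}
Both tangent vectors in \eqref{eq:alg} have norm at most $D$, so each is the logarithm of the point it produces.

The following lemma is all that we need about the consensus step. In its proof, \eqref{eq:decrease} is the computation made for $z=x_\ast$ in \cite{nu}, and \eqref{eq:poincare} is the Poincar\'e inequality of \cite[Lemma~III.1]{ss}.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:net} and~\ref{as:geo} hold, and suppose that step \eqref{eq:consstep} with $s=C_2/(2C_1)$ maps $\by\in\X^n$ to $\bx\in\X^n$. Then, for every $z\in\X$,
\[
\varphi_{\bx}(z)+\kappa\Var(\bx)\le\varphi_{\by}(z).
\]
\end{lemma}

\begin{proof}
Write $d_{ij}=d(y_i,y_j)$. Convexity of the squared norm gives $d^2(y_i,x_i)\le s^2\sum_jw_{ij}d_{ij}^2$. Apply the upper bound in \eqref{eq:cos} to $(a,b,c)=(z,y_i,x_i)$, and then the lower bound to $(z,y_i,y_j)$:
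\begin{align*}
&d^2(x_i,z)-d^2(y_i,z)\\
&\le s\sum_jw_{ij}\bigl[C_1s\,d_{ij}^2-2\langle\log_{y_i}y_j,\log_{y_i}z\rangle\bigr]\\
&\le s\sum_jw_{ij}\bigl[(C_1s-C_2)d_{ij}^2+d^2(y_j,z)-d^2(y_i,z)\bigr].
\end{align*}
On averaging over $i$, the last two terms cancel by symmetry of $W$, leaving
\begin{equation}\label{eq:decrease}
\varphi_{\bx}(z)\le\varphi_{\by}(z)-\frac{C_2^2}{4C_1n}\sum_{i,j}w_{ij}d_{ij}^2 .
\end{equation}

Let $v_i=\log_{\bar y}y_i$. Moving from $\bar y$ toward $y_j$ cannot decrease $\varphi_{\by}$, so $\langle\sum_iv_i,v_j\rangle\le0$. Summing over $j$ shows that $\sum_iv_i=0$. Hence $\sum_{i,j}w_{ij}\langle v_i,v_j\rangle\le\sigma_2(W)\sum_i\|v_i\|^2$. Since $\sum_i\|v_i\|^2=n\Var(\by)$, inequality \eqref{eq:rauch} yields
\begin{equation}\label{eq:poincare}
\begin{aligned}
\Lambda^2\sum_{i,j}w_{ij}d_{ij}^2&\ge\sum_{i,j}w_{ij}\|v_i-v_j\|^2\\
&\ge2n(1-\sigma_2(W))\Var(\by).
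\end{aligned}
\end{equation}
Thus $\varphi_{\bx}+\kappa\Var(\by)\le\varphi_{\by}$ on $\X$. Taking minima gives $\Var(\bx)\le\Var(\by)$, and the lemma follows.
\end{proof}

Write $\varphi_t=\varphi_{\bx^t}$ and $V_t=\Var(\bx^t)$, and let $z\in\X$ be $\F_t$-measurable. For the gradient step, the upper bound in \eqref{eq:cos} reads
\[
d^2(y_i^{t+1},z)\le d^2(x_i^t,z)+2\eta_t\langle\hat g_i^t,\log_{x_i^t}z\rangle+C_1\eta_t^2\|\hat g_i^t\|^2 .
\]
Given $\F_t$, the vector $\hat g_i^t$ has mean $g_i^t$ and second moment at most $\sigma^2+\delta^2$. Averaging over $i$ and applying Lemma~\ref{lem:key}, we obtain the one-step inequality
\begin{multline}\label{eq:onestep}
\E[\varphi_{t+1}(z)+\kappa V_{t+1}\mid\F_t]\le\varphi_t(z)\\
+\frac{2\eta_t}{n}\sum_{i=1}^n\langle g_i^t,\log_{x_i^t}z\rangle+C_1(\sigma^2+\delta^2)\eta_t^2 .
\end{multline}
The two theorems come from the choices $z=\bar x^t$ and $z=x_\ast$. We prove the first inequality of each and then compare constants. A reader interested only in Theorem~\ref{thm:gap} can skip the next proof.

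\begin{proof}[\textbf{Proof of Theorem~\ref{thm:consensus}}]
Take $z=\bar x^t$ in \eqref{eq:onestep}. Then $\varphi_t(z)=V_t$, $\varphi_{t+1}(z)\ge V_{t+1}$, and
$2\eta_t\langle g_i^t,\log_{x_i^t}z\rangle\le\frac\kappa2d^2(x_i^t,z)+2\eta_t^2\delta^2/\kappa$.
With $a_t=\E[V_t]$ and $q=2Q\eta_0^2$, this gives
\begin{equation}\label{eq:rec}
(1+\kappa)a_{t+1}\le(1+\tfrac\kappa2)a_t+q/t,\qquad a_1=0.
\end{equation}
By induction, any sequence with $b_1=0$ and $(1+\kappa)b_{t+1}\le(1+\frac\kappa2)b_t+c$, where $c\ge0$, satisfies $b_t\le2c/\kappa$. So $a_t\le2q/\kappa$. Multiplying \eqref{eq:rec} by $t+1$ now shows that $b_t=ta_t$ is such a sequence, with $c=(1+\frac\kappa2)\frac{2q}{\kappa}+2q\le\frac{7q}{2\kappa}$. Hence $ta_t\le7q/\kappa^2=14Q\eta_0^2/\kappa^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
By g-convexity, the Lipschitz bound, and Young's inequality,
\begin{align*}
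&2\eta_t\langle g_i^t,\log_{x_i^t}x_\ast\rangle\le2\eta_t\bigl(f_i(x_\ast)-f_i(x_i^t)\bigr)\\
&\quad\le2\eta_t\bigl(f_i(x_\ast)-f_i(\bar x^t)\bigr)+2\eta_t\delta\,d(x_i^t,\bar x^t)\\
&\quad\le2\eta_t\bigl(f_i(x_\ast)-f_i(\bar x^t)\bigr)+\kappa\,d^2(x_i^t,\bar x^t)+\eta_t^2\delta^2/\kappa .
\end{align*}
Insert this in \eqref{eq:onestep} with $z=x_\ast$. In terms of $L_t:=\E[\varphi_t(x_\ast)+\kappa V_t]\ge0$, the result is
\begin{equation}\label{eq:telescope}
2\eta_t\,\E[f(\bar\bx^t)-f(\bx_\ast)]\le L_t-L_{t+1}+Q\eta_t^2 .
\end{equation}
Sum over $t\le T$, and use $L_1=\E[d^2(x^1,x_\ast)]$, $\sum_{t\le T}\eta_t^2\le\eta_0^2(1+\log T)$, and $\sum_{t\le T}\eta_t\ge\eta_0\sqrt T$.
\end{proof}

\begin{proof}[\textbf{Comparison with the constants of \cite{nu}}]
For $0<\theta<\pi/2$,
\[
\cos\theta\le1-\tfrac{\theta^2}{2}+\tfrac{\theta^4}{24}\le\bigl(1-\tfrac{\theta^2}{6}\bigr)^3\le\bigl(\tfrac{\sin\theta}{\theta}\bigr)^3 .
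\]
Thus $C_2\le\Lambda^{-2}$, which also holds at $\theta=0$. It follows that $2\xi\le\kappa$ and $\xi\le1/4$. Therefore $B\ge\frac34\cdot2Q$ and $C(\xi)\ge16/\xi^2\ge64/\kappa^2$, so
\[
C(\xi)B\ge96\,Q/\kappa^2 .
\]
This gives the second inequality of Theorem~\ref{thm:consensus}. Since $Q\ge\delta^2$, it also gives $\delta\sqrt{C(\xi)B}\ge\delta^2/\kappa$, and hence the second inequality of Theorem~\ref{thm:gap}.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}
The optimality-gap theorem of \cite{nu} follows from Lemma~\ref{lem:key} and the telescoping inequality \eqref{eq:telescope}. Because no rate of consensus is needed, \eqref{eq:telescope} holds for all deterministic step sizes $0<\eta_t\le D/G$, monotone or not, and for agents that start at different points.

The logarithm comes only from the weights in the average. Divide \eqref{eq:telescope} by $2\eta_t$ and sum by parts, as in \cite{zinkevich}. Since $0\le L_t\le\frac32D^2$, the schedule $\eta_t=\eta_0/\sqrt t$ gives
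\[
\frac1T\sum_{t=1}^T\E[f(\bar\bx^t)-f(\bx_\ast)]\le\Bigl(\frac{3D^2}{4\eta_0}+\eta_0Q\Bigr)\frac1{\sqrt T}.
\]
So \eqref{eq:alg} attains the order in $T$ proved in \cite{nu2} for exact Fr\'echet-mean consensus.

Like \cite{nu}, we have assumed that the iterates stay in $\X$. It would be useful to have an equally short analysis of a projected version of \eqref{eq:alg} under positive curvature, where the projection need not be nonexpansive.

\end{document}
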